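# The dielectric ratio and voltage-independent block preconditioning in liquid crystal director modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many block preconditioners for the double saddle point systems of liquid crystal director modeling omit the coupling between director and electric potential. The price of this omission is a condition number $\kappa$. We bound $\kappa$ at the energy minimizers of the one-constant model with strong anchoring and positive dielectric anisotropy.

For the continuous one-dimensional twisted nematic cell with twist below $\pi$, $\kappa$ is less than the dielectric ratio $\varepsilon_\parallel/\varepsilon_\perp$ at every noncritical voltage, and this constant is optimal. A larger voltage-independent bound holds for the same cell in one and three dimensions, also on every uniform mesh with nodal quadrature. For a general smooth three-dimensional cell with nontangential anchoring and a nonvanishing vacuum field, the continuous problem has a unique and smooth minimizer at high voltage, and $\kappa\to\varepsilon_\parallel/\varepsilon_\perp$. In all these cases, a decoupled nonlinear iteration with exact director minimizations converges from any initial guess at a rate independent of the voltage.

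## 1 Introduction

The orientation of a nematic liquid crystal in a cell $\Omega$ is a unit vector field $n$, called the director. An applied voltage turns the director, and the director in turn distorts the electric field. With equal elastic constants, the dimensionless free energy is

$$
\mathcal F(n,U)=\frac12\int_\Omega |\nabla n|^2-\nabla U\cdot\varepsilon(n)\nabla U,\qquad \varepsilon(n)=\beta I+nn^T. \tag{1}
$$

Here $\beta=\varepsilon_\perp/(\varepsilon_\parallel-\varepsilon_\perp)>0$, so the dielectric ratio is $\varepsilon_\parallel/\varepsilon_\perp=1+1/\beta$. The boundary consists of two electrodes $\Gamma_0$ and $\Gamma_1$. Admissible fields lie in $H^1$ and satisfy $|n|=1$, $n=g$ on $\partial\Omega$, $U=0$ on $\Gamma_0$, and $U=V>0$ on $\Gamma_1$. For $\Omega=(0,1)$ this is the model of [1, 2], with $V=\hat\alpha$ and $\beta=\hat\beta$ in the notation of [1].

A *ground state* is a global minimizer of $\mathcal E(n)=\max_U\mathcal F(n,U)$. With $\mathbf E=\nabla U$, the equilibrium equations are

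$$
-\Delta n+\lambda n=(n\cdot\mathbf E)\mathbf E,\qquad \operatorname{div}(\varepsilon(n)\mathbf E)=0,\qquad \lambda=(n\cdot\mathbf E)^2-|\nabla n|^2. \tag{2}
$$

After discretization, Newton's method leads to the double saddle point matrix

$$
\mathcal A=\begin{pmatrix}A&B^T&C^T\\ B&0&0\\ C&0&-D\end{pmatrix},
$$

where $B$ has full row rank and $D\succ0$. The null space of $B$ consists of the *tangent* variations $t$, those with $t\cdot n=0$. The matrices $A$ and $C^TD^{-1}C$ represent the forms

$$
a(x)=\int|\nabla x|^2+\lambda|x|^2-(x\cdot\mathbf E)^2,\qquad
c(x)=\max_{\psi\in H^1_0}\int 2\,\xi(x)\cdot\nabla\psi-\nabla\psi\cdot\varepsilon(n)\nabla\psi, \tag{3}
$$

where $\xi(x)=(n\cdot\mathbf E)x+(x\cdot\mathbf E)n$. When $a$ is positive on nonzero tangent fields, we set

$$
\kappa=1+\sup_{t\ne0\ \text{tangent}}\frac{c(t)}{a(t)}. \tag{4}
$$

Ramage and Gartland [2] eliminate the constraint with a basis $Z$ of $\mathcal N(B)$ and precondition the reduced system by $\operatorname{diag}(Z^TAZ,D)$. Beik and Benzi [3] introduced block preconditioners for $\mathcal A$ itself, and many variants have followed; see [4, 5]. Makhdomi, Salkuyeh and Ahmadnasab [1] proposed

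$$
\mathcal Q_{\sigma,\tau}=\begin{pmatrix}A+\sigma B^TB&B^T&0\\ B&-\tau I&0\\ C&0&-D\end{pmatrix}
$$

and observed iteration counts that change with neither the mesh nor the voltage. The following standard calculation explains the role of $\kappa$.

**Proposition 1.** *Let $Z^TAZ\succ0$. The eigenvalues of $\mathcal Q_{\sigma,0}^{-1}\mathcal A$ lie in $[1,\kappa]$ and include $\kappa$. The eigenvalues of the preconditioned reduced system of [2] lie in $[-\sqrt\kappa,-1]\cup[1,\sqrt\kappa]$.*

*Proof.* For an eigenvalue $\mu\ne1$ of the first matrix, the last two block rows give $Bx_1=0$ and $x_3=D^{-1}Cx_1$. The first row can then be solved for $x_2$, uniquely, if and only if $Z^T(A+C^TD^{-1}C)x_1=\mu Z^TAx_1$. The second matrix is similar to $\begin{pmatrix}I&M^T\\M&-I\end{pmatrix}$ with $\|M\|_2^2=\kappa-1$, whose square is $\operatorname{diag}(I+M^TM,I+MM^T)$. ∎

The spectral bounds in [1, 3, 5] are expressed through the blocks and leave the dependence on the voltage undetermined. This dependence is the main difficulty, since $a$ degenerates at the switching voltage $V_c$ and the coefficients of $C$ grow with $V$.

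On the analytical side, Hardt, Kinderlehrer and Lin [6] proved existence and partial regularity of ground states. Gartland [7] derived local stability criteria that include the coupling term $c$. Di Fratta, Slastikov and Zarnescu [8] justified decoupling the field in the limit of small anisotropy, with constants that depend on the applied field. To our knowledge, no bound uniform in the voltage has been proved.

For every $\beta>0$ we prove the following.

* **Twisted nematic cell, twist below $\pi$.** At every $V\ne V_c$ we have $\kappa\le1+4/\beta$ in one dimension and $\kappa\le 1+5/\beta$ in three, in the continuum and on every uniform mesh with nodal quadrature (Theorem 2). For the continuous one-dimensional problem, $\sup_V\kappa=\varepsilon_\parallel/\varepsilon_\perp$ exactly (Theorem 3).
* **General smooth three-dimensional cell.** Suppose that the anchoring is nowhere tangential and the vacuum field has no zero. Then the continuous problem has a unique, smooth ground state for large $V$, and $\kappa\to\varepsilon_\parallel/\varepsilon_\perp$ as $V\to\infty$ (Theorem 4). The limit is independent of the shape of the cell and of the anchoring pattern.
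* **Nonlinear convergence.** In both settings, a decoupled iteration with exact director minimizations converges globally at a voltage-independent linear rate (Theorem 1).

Throughout, $\kappa$ is evaluated at a ground state, $\|\cdot\|$ is the $L^2$ norm, and variations vanish on $\partial\Omega$. The *discrete problem* in a flat cell uses continuous piecewise multilinear functions on a uniform tensor mesh. The constraint is imposed at the nodes, and every integral is replaced by the vertex rule on each element.

Section 2 treats the decoupled iteration. Section 3 is devoted to the twisted nematic cell and Section 4 to the sharp spectral bound. General cells are studied in Section 5, and Section 6 concludes.

## 2 A decoupled iteration and its convergence

This section applies to both the continuous and the discrete problem. For $L>0$, consider the following iteration of Uzawa type.

**Algorithm 1.** *Given an admissible $U^0$, repeat for $k=0,1,\dots$*

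1. Choose a global minimizer $n^k$ of $\mathcal F(\cdot,U^k)$.
2. Find $\varphi^k\in H^1_0$ with $\int\nabla\varphi^k\cdot\nabla\psi=\int\varepsilon(n^k)\nabla U^k\cdot\nabla\psi$ for all $\psi\in H_0^1$.
3. Set $U^{k+1}=U^k-\varphi^k/(L+\beta)$.

**Theorem 1.** *Let $(n_*,U_*)$ be an equilibrium, smooth on $\overline\Omega$ in the continuous case, with forms $a$ and $c$. Put $\Xi(n)=(nn^T-n_*n_*^T)\nabla U_*$. Suppose that*

$$
\int 2\,\Xi(n)\cdot\nabla\psi+(n\cdot\nabla\psi)^2\ \le\ a(n-n_*)+L\|\nabla\psi\|^2 \tag{5}
$$

*for every admissible $n$ and every $\psi\in H^1_0$. Then:*

*(i) $0\le a(n-n_*)\le2(\mathcal E(n)-\mathcal E(n_*))\le(1+L/\beta)\,a(n-n_*)$. In particular, $n_*$ is a ground state.*

*(ii) $c(t)\le(L/\beta)\,a(t)$ for every tangent $t$.*

*(iii) For every $U^0$, Algorithm 1 satisfies*

$$
\|\nabla(U^k-U_*)\|\le\Big(\frac L{L+\beta}\Big)^k\|\nabla(U^0-U_*)\|,\qquad
\mathcal E(n^k)-\mathcal E(n_*)\le2L\Big(1+\frac L\beta\Big)\|\nabla(U^k-U_*)\|^2 .
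$$

*Proof.* The functional $\mathcal F(n,U_*)+\frac12\int\lambda(|n|^2-1)$ is quadratic in $n$ and stationary at $n_*$. Expanding it and using the second equation in (2), we get

$$
\mathcal F(n,U_*+\psi)=\mathcal E(n_*)-\tfrac\beta2\|\nabla\psi\|^2-R_n(\psi), \tag{6}
$$

where

$$
R_n(\psi)=\int\Xi(n)\cdot\nabla\psi+\tfrac12\int(n\cdot\nabla\psi)^2-\tfrac12a(n-n_*).
$$

Condition (5) says that $R_n(\psi)\le\frac L2\|\nabla\psi\|^2$.

Taking $\psi=0$ in (5) and (6) gives the first two inequalities in (i). Replacing $\psi$ by $\beta\psi/L$ in (5) gives

$$
2\int\Xi(n)\cdot\nabla\psi-\beta\|\nabla\psi\|^2\le(L/\beta)\,a(n-n_*). \tag{7}
$$

Together with (6), this proves the last inequality in (i).

For a smooth tangent $t$, insert $n=(n_*+\delta t)/|n_*+\delta t|$ and $\delta\psi$ into (7), divide by $\delta^2$, and let $\delta\to0$. Since $\varepsilon\succeq\beta I$, (ii) follows by density.

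For (iii), give $H^1_0$ the inner product $\langle\psi,\tilde\psi\rangle=\int\nabla\psi\cdot\nabla\tilde\psi$. Write $\psi^k=U^k-U_*$ and $R=R_{n^k}$. By Step 1 and (6),

$$R(\psi^k)\ge R_{n_*}(\psi^k)\ge0.$$

Let $G$ be the gradient of the convex function $R$ at $\psi^k$. Then $\varphi^k=\beta\psi^k+G$, and

$$
\frac{\langle G,G\rangle}{2L}\ge R(G/L)\ge\langle G,\,G/L-\psi^k\rangle .
$$

Hence $\langle G,G\rangle\le2L\langle G,\psi^k\rangle$, that is, $\|\nabla(L\psi^k-G)\|\le L\|\nabla\psi^k\|$. Since $\psi^{k+1}=(L\psi^k-G)/(L+\beta)$, the first estimate follows. Finally,

$$
2L\|\nabla\psi^k\|^2\ge R(2\psi^k)\ge2R(\psi^k)+\tfrac12a(n^k-n_*)\ge\tfrac12a(n^k-n_*),
$$

and (i) gives the second estimate. ∎

**Remark 1.** Step 1 is a director problem in a prescribed field, and it is nonconvex in general. Part (iii) bounds the number of outer steps and does not estimate the cost of Step 1.

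## 3 The twisted nematic cell at all voltages

Let $\Omega=(0,1)$ or $\Omega=\mathbb T\times(0,1)$, where $\mathbb T$ is a rectangular two-dimensional torus of any size. We write $z$ for the last coordinate and $\nabla_\perp$ for the lateral gradient. For a twist $0\le\Phi<\pi$, the anchoring is the trace of

$$
n_{\rm tw}(z)=\big(\cos\Phi(z-\tfrac12),\ \sin\Phi(z-\tfrac12),\ 0\big).
$$

Put $\mu(s)=s^2$ in the continuous case, and $\mu(s)=4h^{-2}\sin^2(sh/2)$ for vertical mesh size $h\le\frac12$. The switching voltage is defined by $V_c^2=\mu(\pi)-\mu(\Phi)$.

For an equilibrium that depends only on $z$, write $n_*=(m,w)$ with $m\in\mathbb R^2$, and $E=U_*'$. The electric flux is constant, so $E>0$. Define

$$
\ell(f)=\int f_z^2+(\lambda-E^2)f^2=\int f_z^2-\big(|n_*'|^2+E^2|m|^2\big)f^2 . \tag{8}
$$

The next lemma uses a positive component of the director to prove that a quadratic form is nonnegative. This device is familiar from harmonic maps and Ginzburg–Landau theory [9].

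**Lemma 1.** *For every $V>0$ there is a one-dimensional equilibrium with $\ell\ge0$. If $V\le V_c$, then $w=0$, and $\ell$ is definite exactly when $V<V_c$. If $V>V_c$, then $w>0$ in $(0,1)$ and $w$ spans the kernel of $\ell$.*

*Proof.* The pair $(n_{\rm tw},Vz)$ is an equilibrium with $\lambda=-\mu(\Phi)$. The lowest eigenvalue of its form $\ell$ is $V_c^2-V^2$. This settles the case $V\le V_c$.

Let $V>V_c$ and take a one-dimensional minimizer of $\mathcal E$. Replacing $w$ by $|w|$ does not increase the energy, so we may assume $w\ge0$.

Among directors with $w=0$ the electric energy is constant, and

$$
\|n'\|^2-\|n_{\rm tw}'\|^2=\|(n-n_{\rm tw})'\|^2-\mu(\Phi)\|n-n_{\rm tw}\|^2\ge0 .
$$

However, $n_{\rm tw}$ is not a minimizer, because the second variation $a+c$ in the direction $(0,0,\sin\pi z)$ has $c=0$ and $a<0$. Therefore $w\not\equiv0$.

By (2), $w$ is a null vector of the operator associated with $\ell$. This is a Sturm–Liouville operator, or a tridiagonal matrix with negative off-diagonal entries. A nonnegative eigenvector of such an operator is positive and belongs to the lowest eigenvalue, which is simple. ∎

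**Theorem 2.** *Let $\beta>0$, $0\le\Phi<\pi$ and $V>0$, and let $n_*=(m,w)$ be given by Lemma 1. Put $L=4$ in one dimension and $L=5$ in three. For the continuous problem and for every discrete problem, the following statements hold.*

*(i) Condition (5) is satisfied, and hence so are all conclusions of Theorem 1.*

*(ii) The ground states are exactly $(m,\pm w)$. In particular, they depend only on $z$.*

*(iii) The form $a$ is nonnegative, and it is singular if and only if $V\ge V_c$. For $V\ne V_c$ it is positive on nonzero tangent fields, and $\kappa\le1+L/\beta$.*

*Proof.* Lateral integration by parts is exact for the vertex rule when the coefficients depend only on $z$. Indeed, averaging a lateral derivative over the four elements of one layer that share a node gives a central difference, which is skew-symmetric. Since the horizontal flux $Ewm$ depends only on $z$, the pair $(n_*,U_*)$ is an equilibrium in three dimensions as well.

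For $x=(y,x_3)$ with $y\in\mathbb R^2$,

$$
a(x)=\|\nabla_\perp x\|^2+\sum_{i=1}^3\ell(x_i)+\int E^2|y|^2, \tag{9}
$$

and every term is nonnegative.

Let $n=(\tilde m,\tilde w)$ be admissible. Put $x=n-n_*$ and $p=\nabla_\perp\psi$. The unit length constraints give $\tilde w^2-w^2=-(\tilde m+m)\cdot y$, so

$$
\Xi(n)=E\big(\tilde w\,y+x_3m,\ -(\tilde m+m)\cdot y\big).
$$

By Young's inequality,

$$
2\,\Xi\cdot\nabla\psi+(n\cdot\nabla\psi)^2\le E^2|y|^2+\Big[|\tilde wp-\psi_z\tilde m-\psi_zm|^2+(\tilde m\cdot p+\tilde w\psi_z)^2\Big]+2Ex_3\,m\cdot p .
$$

Moreover,

$$
|\tilde wp-\psi_z\tilde m|^2+(\tilde m\cdot p+\tilde w\psi_z)^2=\tilde w^2|p|^2+(\tilde m\cdot p)^2+\psi_z^2\le|\nabla\psi|^2 .
$$

By the triangle inequality in $\mathbb R^3$, the bracket is therefore at most $4|\nabla\psi|^2$.

The last term is absent in one dimension. In three dimensions,

$$
2\int Ex_3\,m\cdot\nabla_\perp\psi=-2\int E\psi\,m\cdot\nabla_\perp x_3\le\|\nabla_\perp x_3\|^2+\int E^2|m|^2\psi^2\le\|\nabla_\perp x_3\|^2+\|\psi_z\|^2,
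$$

where the final step uses (8) and $\ell(\psi)\ge0$. Comparison with (9) proves (i).

By (9), $a(x)=0$ if and only if $y=0$ and $x_3$ is a function of $z$ in the kernel of $\ell$. Any ground state has $a(n-n_*)=0$ by Theorem 1(i). Hence $\tilde m=m$ and $|\tilde w|=w$, and when $w\not\equiv0$ the function $\tilde w$ is a multiple of $w$. This proves (ii).

The same description of the kernel gives (iii), because $(0,0,w)$ is not tangent when $V>V_c$. The bound on $\kappa$ is Theorem 1(ii). ∎

## 4 The sharp spectral bound

**Theorem 3.** *Consider the continuous one-dimensional twisted nematic cell, with $\beta>0$ and $0\le\Phi<\pi$. Then $\kappa=1$ for $V<V_c$, and*

$$
\kappa<1+\frac1\beta\quad\text{for all }V>V_c,\qquad\qquad \lim_{V\downarrow V_c}\kappa=1+\frac1\beta .
$$

*For each fixed $V\ne V_c$, the discrete values $\kappa_h$ tend to $\kappa$ as $h\to0$.*

*Proof.* If $w=0$, then $c=0$. So assume $V>V_c$.

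**Step 1: the ground state.** Replacing the first component $m_1$ by $|m_1|$ gives another ground state, so $m_1\ge0$ by Theorem 2(ii). Since $m_1''=\lambda m_1$ and $m_1$ is positive at the ends, $m_1>0$. We may thus write $m=re^{i\phi}$, $r=\cos\theta$ and $w=\sin\theta$, with $0<\theta<\pi/2$ in $(0,1)$.

In this proof, put $\rho=w^2$ and $\varepsilon=\beta+\rho$. We use the classical first integrals; compare [10]. There are constants $J$ and $K>0$ with

$$
r^2\phi'=J,\qquad \varepsilon E=K,\qquad \theta''=-\sin\theta\cos\theta\,\Big(\frac{J^2}{r^4}+\frac{K^2}{\varepsilon^2}\Big).
$$

Hence $\theta$ is strictly concave and even about $z=\frac12$. The zeros of $r'=-w\theta'$ are $0,\frac12,1$, and they are simple. Let a bar denote the value at $z=\frac12$. Integration gives

$$
\theta'^2=(\bar\rho-\rho)S,\qquad S=\frac{J^2}{\bar r^2r^2}+\frac{K^2}{\bar\varepsilon\,\varepsilon}. \tag{10}
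$$

It follows that $\lambda=E^2\rho-\theta'^2-J^2/r^2=\text{const}-\beta K^2/\varepsilon^2$. Differentiating $r''=(\lambda+J^2/r^4)r$, we obtain

$$
r'''=Pr',\qquad P=\lambda-3\phi'^2-4\beta E^2r^2/\varepsilon . \tag{11}
$$

The factor $\beta$ in (11) is the source of the sharp constant.

**Step 2: reduction to a scalar form.** Write a smooth tangent field as $t=(y,t_3)$ with $y=(b+ir\chi)e^{i\phi}$, so that $rb=-wt_3$. Integrating by parts and using the equations for $r$ and $\phi$, we find

$$
a(t)=\ell(t_3)+\int b'^2+(\lambda-3\phi'^2)b^2+(r\chi'+2\phi'b)^2,\qquad
c(t)=\min_{\tau\in\mathbb R}\int\frac{(2Erb-\tau)^2}{\varepsilon}. \tag{12}
$$

Since $\int\chi'=0$, expanding $\int(r\chi'+2\phi'b-s/r)^2\ge0$ gives, for any constant $s$,

$$
\int(r\chi'+2\phi'b)^2\ge\int\frac{4sJb}{r^3}-\frac{s^2}{r^2}.
$$

Choose

$$
k=-\bar r\,b(\tfrac12)=\bar w\,t_3(\tfrac12),\qquad s=-kJ/\bar r^2,\qquad \tau=-kK/\bar\varepsilon .
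$$

Let $W=\rho S$. Subscripts $r$ and $\rho$ denote derivatives with respect to these variables, which are related by $\rho=1-r^2$. Then

$$
W_r=-2r\Big(\frac{J^2}{\bar r^2r^4}+\frac{\beta K^2}{\bar\varepsilon\,\varepsilon^2}\Big),
$$

and (12) yields

$$
a(t)-\beta c(t)\ge\ell(t_3)+\int b'^2+Pb^2+2kW_rb-k^2\Big(\frac{J^2}{\bar r^4r^2}+\frac{\beta K^2}{\bar\varepsilon^2\varepsilon}\Big). \tag{13}
$$

**Step 3: completing the square.** As in the classical proof of Wirtinger's inequality, the constant $k$ has been chosen to cancel a pole. Away from the zeros of $r'$, put

$$
Y=\frac{r''b+kW}{r'},\qquad H=\frac{r''b^2+2kWb+k^2W/r}{r'} .
$$

We have $W/(rr')=-S\tan\theta/\theta'$. Also, (10) gives $\theta''=\sin\theta\cos\theta\,\big((\bar\rho-\rho)S_\rho-S\big)$ and $W^2/r'^2=\rho S/(\bar\rho-\rho)$. Therefore

$$
\Big(\frac W{rr'}\Big)'=-\frac{W^2}{r'^2}-\rho S_\rho-\frac S{r^2}.
$$

Using this and (11), differentiation of $H$ gives the identity

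$$
b'^2+Pb^2+2kW_rb=(b'-Y)^2+H'+k^2\Big(\rho S_\rho+\frac S{r^2}\Big). \tag{14}
$$

At $z=0$ and $z=1$, $b$ vanishes and $W$ has a double zero. At $z=\frac12$ we have $r''=rW$, and $r$, $r''$, $W$ are even about this point. There the numerator of $Y$ vanishes, and the numerator of $H$ equals

$$
(\bar W/\bar r)(\bar rb+k)^2+O\big((z-\tfrac12)^2\big)=O\big((z-\tfrac12)^2\big).
$$

So $Y$ is bounded and $H$ tends to zero at all three points. Inserting (14) into (13), we obtain

$$
a(t)-\beta c(t)\ge\ell(t_3)+k^2\Big(\frac{K^2}{\bar\varepsilon}I_1+\frac{J^2}{\bar r^2}I_2\Big), \tag{15}
$$

where

$$
I_1=\int_0^1\frac1\varepsilon\Big(\frac1{r^2}-\frac\rho\varepsilon-\frac\beta{\bar\varepsilon}\Big)dz,\qquad
I_2=\int_0^1\frac{2\tan^2\theta-\tan^2\bar\theta}{r^2}\,dz .
$$

**Step 4: the signs.** Since $\rho/\varepsilon+\beta/\bar\varepsilon\le1<r^{-2}$ in $(0,1)$, we have $I_1>0$.

In $I_2$, substitute $\tan\theta=\tan\bar\theta\,\sin\alpha$ on $[0,\frac12]$. By (10) and the identity $\bar\rho-\rho=r^2\bar r^2(\tan^2\bar\theta-\tan^2\theta)$,

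$$
I_2=-\frac{2\tan^2\bar\theta}{\bar r}\int_0^{\pi/2}\frac{\cos2\alpha}{\sqrt{r^2S}}\,d\alpha .
$$

The function $r^2S=J^2/\bar r^2+K^2r^2/(\bar\varepsilon\varepsilon)$ decreases with $\alpha$. Pairing $\alpha$ with $\pi/2-\alpha$ shows that $I_2\ge0$.

By density, (15) holds for all tangent fields. Its right side vanishes only if $t_3$ is a multiple of $w$ with $t_3(\frac12)=0$. In that case $t_3=0$ and $c(t)=0$. Hence $\beta c(t)<a(t)$ for every tangent $t\ne0$.

On tangent fields, $a$ is a positive form that differs compactly from $\|t'\|^2$, so it is coercive. The form $c$ is compact. Thus the supremum in (4) is attained, and $\kappa<1+1/\beta$.

**Step 5: sharpness.** Let $V\downarrow V_c$. By compactness, convergence of the energies and Theorem 2(ii), the ground states tend to $n_{\rm tw}$ in $H^1$. By (2) they converge in $C^1$. Thus $r\to1$, $\phi'\to\Phi$, $E\to V_c$ and $\lambda\to-\Phi^2$ uniformly. The equation for $w$ then gives $w/\bar w\to\sin\pi z$ in $C^1$.

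Take $t_3=w/\bar w^2$ and $\chi=-\Phi\sin(2\pi z)/(2\pi)$. Then $\ell(t_3)=0$ and $b\to-\sin^2\pi z$ in $C^1$. By (12),

$$
a(t)\to\frac{\pi^2}2-\frac32\Phi^2+\Phi^2=\frac{V_c^2}2,\qquad c(t)\to\frac{V_c^2}{2\beta}.
$$

This proves the limit.

**Step 6: mesh refinement.** Compare the discrete ground states having $w\ge0$ with the interpolants of $n_*$. Every weak $H^1$ limit is a ground state, and the energies converge. So the discrete ground states converge strongly to $n_*$, and $E_h\to E$ uniformly.

Consequently, if discrete tangent fields $t_h$ converge weakly in $H^1_0$ to $t$, then $t$ is tangent and

$$
c_h(t_h)\to c(t),\qquad a_h(t_h)-\|t_h'\|^2\to a(t)-\|t'\|^2 .
$$

Choose maximizers $t_h$ in (4) with $\|t_h'\|=1$. Along a weakly convergent subsequence, $a_h(t_h)$ tends to $a(t)+1-\|t'\|^2$, which is positive and at least $a(t)$. Hence $\limsup\kappa_h\le\kappa$. Interpolating smooth tangent fields gives $\liminf\kappa_h\ge\kappa$. ∎

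**Remark 2.** The test problem of [1] has $\beta=\frac12$ and $V_c\approx2.721$, which corresponds to $\Phi=\pi/2$. Theorem 2 gives $\kappa_h\le9$ on every mesh and at every noncritical voltage. Theorem 3 gives $\kappa_h<3$ at each fixed noncritical voltage once the mesh is fine enough.

**Remark 3.** The analysis in [1] assumes $A\succ0$, and the inequality $A\succ C^TD^{-1}C$ is observed there numerically below the threshold. By Theorem 2, both fail at every ground state above the threshold. The valid substitute in the continuous problem is $a>\beta c$ on tangent fields. In particular, $a>c$ holds on tangent fields at all noncritical voltages if and only if $\varepsilon_\parallel\le2\varepsilon_\perp$.

## 5 General three-dimensional cells at high voltage

Let $\Omega$ be a smooth bounded domain in $\mathbb R^3$ or in $\mathbb T\times\mathbb R$, with each electrode a union of boundary components. Let $U_0$ be the harmonic function equal to $0$ on $\Gamma_0$ and $1$ on $\Gamma_1$. We assume that $g$ is smooth and

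$$
\nabla U_0\ne0\ \text{ in }\overline\Omega,\qquad g\cdot\nabla U_0>0\ \text{ on }\partial\Omega . \tag{16}
$$

The second condition says that the anchoring is nowhere tangential and is oriented along the vacuum field. For example, (16) covers a flat cell with an arbitrary smooth pattern of positive pretilt.

We dilate the cell to $\Omega_V=V\Omega$, with variable $X$. This multiplies $\mathcal F$, $a$, $c$ and both sides of (5) by the same factor. Constants implied by $\lesssim$ and $O(\cdot)$ depend only on $\Omega$, $g$ and $\beta$. The symbol $o(1)$ refers to uniform convergence as $V\to\infty$.

### 5.1 An approximate equilibrium

The one-dimensional boundary layer is known from formal asymptotics [11]. We need it in a form that depends smoothly on its parameters. For $\mathbf p=\gamma e$, with $\gamma>0$, $|e|=1$ and $g\cdot e>0$, define the unit vector $N(s)$ for $s\ge0$ by

$$
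N'=k(e-wN),\quad N(0)=g,\qquad w=N\cdot e,\quad E=\frac{(1+\beta)\gamma}{\beta+w^2},\quad k=\sqrt{\gamma E}.
$$

Then $w'=k(1-w^2)$, so $w$ increases to $1$. The difference $N-e$ decays exponentially with all its derivatives in $(s,g,\mathbf p)$, locally uniformly in the parameters. Differentiation gives $k'=(k^2-E^2)w$. With $\lambda_0=E^2w^2-k^2(1-w^2)$, it follows that

$$
N''=\lambda_0N-E^2we,\qquad \varepsilon(N)Ee=(1+\beta)\mathbf p+Ew(N-we). \tag{17}
$$

Extend $g$ to a smooth unit field on $\overline\Omega$ with $g\cdot\nabla U_0>0$. Choose a smooth function $d$, positive in $\Omega$, that equals the boundary distance near $\partial\Omega$ and satisfies $|\nabla d|\le1$. Put $s=Vd(X/V)$ and $\nu=\nabla s$. Define

$$
\Theta=-(e\cdot\nu)\int_s^\infty(E-\gamma)\,ds',
$$

using the parameters $g(X/V)$ and $(\nabla U_0)(X/V)$. The boundary values of $\Theta$ form a fixed smooth function of $X/V$. Let $U_1$ be harmonic in $\Omega$ with the opposite boundary values, and set

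$$
U_a=(VU_0+U_1)(X/V)+\Theta,\qquad \mathbf p=(\nabla U_0+V^{-1}\nabla U_1)(X/V).
$$

From now on $N,w,E,k,e,\gamma$ are evaluated at $s(X)$, $g(X/V)$ and this $\mathbf p$. The pair $(N,U_a)$ is admissible.

Let $\mathcal O$ denote any function that, with its derivatives, is $O(V^{-1}e^{-\sigma s})$ for some $\sigma>0$. Write

$$
\mathcal M(n,\mathbf E)=\Delta n+|\nabla n|^2n+(n\cdot\mathbf E)\mathbf E-(n\cdot\mathbf E)^2n .
$$

**Lemma 2.** *We have $\nabla N=N'\otimes\nu+O(V^{-1})$ and $\nabla U_a=Ee+\mathcal O$. Moreover, together with derivatives,*

$$
\mathcal M(N,\nabla U_a)=\mathcal O+O(V^{-2}),\qquad \operatorname{div}(\varepsilon(N)\nabla U_a)=\mathcal O .
$$

*Proof.* If $F(s,g,\mathbf p)$ decays exponentially with its derivatives, then $\nabla F=F'\nu+\mathcal O$. A change of order $V^{-1}$ in $\mathbf p$ changes $F$ by $\mathcal O$.

Since $\nabla U_0$ is normal to the boundary, the functions $1-|\nu|^2$, $e-(e\cdot\nu)\nu$ and $\nu-(e\cdot\nu)e$ are $O((1+s)/V)$, with derivatives $O(V^{-1})$. Their products with $F$ are therefore $\mathcal O$.

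These rules give $\nabla U_a=\mathbf p+(E-\gamma)e+\mathcal O=Ee+\mathcal O$. Applied to $N-e$, they give the formula for $\nabla N$. They also give $\Delta N=N''$ and $|\nabla N|^2=k^2(1-w^2)$, both up to $\mathcal O+O(V^{-2})$. The first identity in (17) now bounds $\mathcal M$.

Finally, $\operatorname{div}\mathbf p=0$. The field $\mathbf H=Ew(N-we)$ decays exponentially and $\mathbf H'\perp e$, so $\operatorname{div}\mathbf H=\mathbf H'\cdot\nu+\mathcal O=\mathcal O$. The second identity in (17) finishes the proof. ∎

### 5.2 Two lower bounds for the leading block

**Lemma 3.** *Let $n\in C^1$ be a unit field and $\mathbf E$ a continuous field with*

$$|n-N|+|\nabla n-N'\otimes\nu|+|\mathbf E-Ee|=o(1).$$

*Define $\lambda$, $a$ and $\xi$ by the formulas in (2) and (3), and put $\zeta(t)=(t\cdot\partial_in)_{i=1}^3$. There is $c_0>0$ such that, for large $V$ and all $t\in H_0^1$ with $t\cdot n=0$,*

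$$
a(t)\ge\beta\int\xi(t)\cdot\varepsilon(n)^{-1}\xi(t)-o(1)\|t\|^2, \tag{18}
$$

$$
a(t)\ge4\|\zeta(t)\|^2+c_0\|t\|^2 . \tag{19}
$$

*Proof.* The components of $\partial_it$ along $t/|t|$ and $n$ are $\partial_i|t|$ and $-\zeta_i$. Hence $|\nabla t|^2\ge|\nabla|t||^2+|\zeta|^2$. The hypotheses give

$$
\lambda=\lambda_0+o(1),\qquad (t\cdot e)^2\le(1-w^2+o(1))|t|^2,\qquad |\zeta|^2=k^2(t\cdot e)^2+o(1)|t|^2 .
$$

Note that $w$ is bounded away from zero. Let $b$ be a smooth function of $(w,\gamma)$, and let $b'$ be its derivative in $s$. Then $\operatorname{div}(b\nu)=b'+o(1)$. Expanding $\int\big|\nabla|t|-b|t|\nu\big|^2\ge0$ and using $|\nu|\le1$, we obtain

$$
a(t)\ge\int\big(\lambda_0-b'-b^2-o(1)\big)|t|^2+(k^2-E^2)(t\cdot e)^2 . \tag{20}
$$

First take $b=w'/w$. By (17), $b'+b^2=\lambda_0-E^2$. Up to $o(1)|t|^2$, the integrand in (20) is then at least $E^2w^2|t|^2+k^2(t\cdot e)^2$. On the other hand,

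$$
\beta\,\xi\cdot\varepsilon(n)^{-1}\xi=(n\cdot\mathbf E)^2|t|^2+\frac\beta{1+\beta}(t\cdot\mathbf E)^2,\qquad k^2=\frac{\beta+w^2}{1+\beta}E^2 .
$$

This proves (18).

Next let $b_0=w'/w-kw$. The formulas for $w'$, $w''$ and $k'$ give

$$
b_0'+b_0^2=\lambda_0-(E^2+3k^2)(1-w^2),\qquad (w^{-2})'+2b_0w^{-2}=-2k/w .
$$

With $b=b_0+\eta w^{-2}$, inequality (20) yields

$$
a(t)-4\|\zeta\|^2\ge\int\big(2\eta k/w-\eta^2w^{-4}-o(1)\big)|t|^2 .
$$

A small fixed $\eta>0$ gives (19). ∎

### 5.3 The exact equilibrium

The boundary of $\Omega_V$ has area of order $V^2$, so the residuals in Lemma 2 need not be small in $L^2$. A slowly decaying weight removes this difficulty.

**Lemma 4.** *For large $V$ there is a smooth equilibrium $(n_*,U_*)$ with*

$$|n_*-N|+|\nabla(n_*-N)|+|\nabla(U_*-U_a)|=o(1).$$

*Proof.* We seek $n=\sqrt{1-|t|^2}\,N+t$ with $t\perp N$, and $U=U_a+\psi$. Since $\mathcal M(n,\nabla U)\perp n$ and $n\cdot N>0$, it suffices to make the component of $\mathcal M$ orthogonal to $N$ vanish. This projection removes the term $(\Delta\sqrt{1-|t|^2})N$.

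With $v=(t,\psi)$ and test functions $\tilde v=(\tilde t,\tilde\psi)\in H_0^1$, $\tilde t\perp N$, the equations take the form

$$
\mathcal B(v,\tilde v)=\int f\cdot\tilde t+f_0\tilde\psi+\mathbf G\cdot\nabla\tilde\psi, \tag{21}
$$

where, with all coefficients evaluated at $(N,U_a)$,

$$
\mathcal B(v,\tilde v)=a(t,\tilde t)+\int\xi(t)\cdot\nabla\tilde\psi-\xi(\tilde t)\cdot\nabla\psi+\nabla\psi\cdot\varepsilon(N)\nabla\tilde\psi .
$$

Here $f=\mathcal M(N,\nabla U_a)+f_1$ and $f_0=\operatorname{div}(\varepsilon(N)\nabla U_a)$. The terms $f_1$ and $\mathbf G$ are smooth functions of $(t,\nabla t,\nabla\psi)$ that vanish to second order at zero. Their coefficients have uniformly bounded derivatives.

The mixed terms cancel in $\mathcal B(v,v)$. By (19) and the bound $\|\nabla t\|^2-a(t)\lesssim\|t\|^2$, the form $\mathcal B$ is bounded and coercive in the norm $\|t\|_{H^1}+\|\nabla\psi\|$, uniformly in $V$. So (21) is uniquely solvable for given data.

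*Weighted estimate.* For $Y\in\Omega_V$ and $0<\delta\le\frac12$, put

$$
\omega_Y=(1+\operatorname{dist}(\cdot,Y))^{-\delta},\qquad \|f\|_j=\sup_Y\sum_{i\le j}\|\omega_Y\nabla^if\| .
$$

The two Hardy inequalities

$$
\|\psi/\operatorname{dist}(\cdot,Y)\|\lesssim\|\nabla\psi\|,\qquad\|\psi/s\|\lesssim\|\nabla\psi\|\qquad(\psi\in H^1_0(\Omega_V))
$$

hold uniformly in $Y$ and $V$, since they are invariant under dilation.

Test (21) with $\omega_Y^2v$. The left side equals $\mathcal B(\omega_Yv,\omega_Yv)$ with $\nabla$ replaced by $\nabla-\nabla\log\omega_Y$ in the first argument and by $\nabla+\nabla\log\omega_Y$ in the second. We have $|\nabla\log\omega_Y|\le\delta/(1+\operatorname{dist}(\cdot,Y))$. By the first Hardy inequality, this replacement is a relative perturbation of size $O(\delta)$.

Fix $\delta$ small enough to absorb it, and use the second Hardy inequality on the term with $f_0$. We obtain

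$$
\|t\|_1+\|\nabla\psi\|_0\lesssim\|f\|_0+\|(1+s)f_0\|_0+\|\mathbf G\|_0 .
$$

Equation (21) prescribes the part of $\Delta t$ orthogonal to $N$, while $N\cdot\Delta t=-2\nabla N:\nabla t-\Delta N\cdot t$. Thus $\Delta t$ is a combination of $t$, $\nabla t$, $\nabla\psi$ and $f$ with uniformly smooth coefficients. Also,

$$\operatorname{div}(\varepsilon(N)\nabla\psi)=\operatorname{div}(\mathbf G-\xi(t))-f_0.$$

Apply the interior and boundary $H^j$ estimates [12, §§8.3–8.4] on balls of fixed radius, first to $t$, then to $\psi$, and then to $t$ again. The lower-order term in $\psi$ is controlled by Poincaré's inequality, after subtracting the mean on interior balls. The boundary of $\Omega_V$ is uniformly smooth, and $\omega_Y$ varies by a bounded factor on each ball. Summing over the balls gives

$$
\|t\|_3+\|\nabla\psi\|_2\lesssim\|f\|_2+\|(1+s)f_0\|_2+\|\mathbf G\|_2 . \tag{22}
$$

*Contraction.* For $1\le R\lesssim V$, the integral of $e^{-\sigma s}$ over a ball of radius $R$ is $O(R^2)$. A dyadic decomposition about $Y$ therefore gives

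$$\|(1+s)\mathcal O\|_2^2\lesssim V^{-2}\,V^{2-2\delta}=V^{-2\delta}.$$

The term $O(V^{-2})$ in Lemma 2 has norm $O(V^{-1/2})$. Hence the residuals contribute $O(V^{-\delta})$ to the right side of (22).

In three dimensions, $H^2$ of a unit ball is an algebra contained in $L^\infty$. So $\|\cdot\|_2$ controls the supremum norm and is submultiplicative up to a constant. It follows that $f_1$ and $\mathbf G$ have Lipschitz constant $O(\varrho)$ on the ball $\|t\|_3+\|\nabla\psi\|_2\le\varrho$, for small $\varrho$.

By (22) and the contraction principle, (21) has a solution of norm $O(V^{-\delta})$. It has $n\in C^{1,1/2}$ and $\nabla U\in C^{1/2}$, so it is smooth by Schauder theory. ∎

### 5.4 Uniqueness and the limiting condition number

**Theorem 4.** *Let $\beta>0$, let $\Omega$ and $g$ be smooth, and assume (16). There are $V_0$ and $L$, depending only on $\Omega$, $g$ and $\beta$, such that the continuous problem has the following properties for $V\ge V_0$.*

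*(i) There is exactly one ground state. It is smooth on $\overline\Omega$, and its form $a$ is positive on all nonzero variations.*

*(ii) Condition (5) holds. Hence Algorithm 1 converges from every initial potential, with factor $L/(L+\beta)$.*

*(iii) $\displaystyle\lim_{V\to\infty}\kappa=1+\frac1\beta=\frac{\varepsilon_\parallel}{\varepsilon_\perp}$.*

*Proof.* Lemma 3 applies to the equilibrium of Lemma 4. Split a variation as $x=fn_*+t$ with $t$ tangent. By (2), the operator of $a$ maps $fn_*$ to $-(\Delta f)n_*-2\sum_i\partial_if\,\partial_in_*$. Consequently

$$
a(x)=a(t)+\|\nabla f\|^2-4\int\nabla f\cdot\zeta(t)\ \ge\ c_0\|t\|^2+\|\nabla f-2\zeta(t)\|^2, \tag{23}
$$

by (19). The right side vanishes only for $x=0$.

Let $x=n-n_*$ with $n$ admissible. The spectral norm of $nn^T-n_*n_*^T$ is $|t|$, so $|\Xi(n)|\le|\mathbf E|\,|t|$. By (23) and Young's inequality, (5) holds for any $L\ge1+\sup|\mathbf E|^2/c_0$. In the dilated cell, $\sup|\mathbf E|$ is bounded independently of $V$. Theorem 1 now proves (i) and (ii).

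For (iii), definition (3) gives $c(t)\le\int\xi\cdot\varepsilon^{-1}\xi$. By (18) and (19),

$$\beta c(t)\le(1+o(1))\,a(t).$$

Thus $\limsup\kappa\le1+1/\beta$.

For the reverse inequality, fix an interior point of $\Omega$ and move its image in $\Omega_V$ to the origin. On bounded sets we have $n_*\to e$, $\nabla n_*\to0$ and $\mathbf E\to\gamma e$, with constant $e$ and $\gamma>0$. Choose coordinates in which $e=e_3$.

For $\psi\in C_c^\infty(\mathbb R^3)$, let $t$ be the projection of $(\nabla_\perp\psi,0)$ onto $n_*^\perp$. Testing (3) with the best multiple of $\psi$ gives

$$
\liminf_{V\to\infty}(\kappa-1)\ge
\frac{\gamma^2\|\nabla_\perp\psi\|^2}{\gamma^2\|\nabla_\perp\psi\|^2+\|\nabla\nabla_\perp\psi\|^2}\cdot
\frac{\|\nabla_\perp\psi\|^2}{\beta\|\nabla_\perp\psi\|^2+(1+\beta)\|\partial_3\psi\|^2}.
$$

Take $\psi(X)=\psi_0(X_1/R,X_2/R,X_3/R^2)$ with $\psi_0\ne0$. As $R\to\infty$, the right side tends to $1/\beta$. ∎

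## 6 Conclusion

In the cells studied here, the cost of decoupling the director from the potential is governed by the dielectric ratio and stays bounded as the voltage varies. This ratio is the exact supremum of $\kappa$ for the continuous one-dimensional twisted nematic cell. It is also the high-voltage limit of $\kappa$ for every smooth three-dimensional cell satisfying (16). The same estimates identify the ground states and give global convergence of Algorithm 1.

The bounds concern exact block solves at ground states. For the three-dimensional twisted nematic cell, the supremum of $\kappa$ over $V$ is located only between $1+1/\beta$ and $1+5/\beta$. Whether the sharp constant holds there, or on coarse one-dimensional meshes, remains open, as does a discrete version of Theorem 4.
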